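# Generic Initial Curves and Sharp Error Rates for the Affine Geometric Heat Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine geometric heat flow deforms a curve into a nearly admissible trajectory of a control system, penalizing inadmissible velocities with a weight $\lambda$. Liu, Fan and Belabbas bounded the endpoint error of the extracted control by $O(\lambda^{-1/2})$, for initial curves in an open set that depends on $\lambda$. We improve both the set and the rate, for $C^2$ vector fields of linear growth. Suppose that the fields are analytic, or that the target lies outside a null set. For uniformly two-step systems with drift, we show that a generic initial curve, chosen independently of $\lambda$, gives error $O(1/\lambda)$ when $\lambda$ is doubled in stages. For the kinematic unicycle and for step-two Carnot groups no doubling is needed. If no Goh trajectory joins the endpoints, the same rate holds for generic curves of bounded limiting action. Feasibility alone gives $o(\lambda^{-1/2})$ on an open set. Both exponents are optimal, and the two-step condition cannot be dropped from the global result.

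## 1 Introduction

Consider the control system
$$\dot x=F_d(x)+F(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad m<n. \tag{1}$$
To plan a motion is to find a control that takes a state $x_i$ to a state $x_f$ in a time $T$. Liu, Fan and Belabbas [1] do so by evolving a curve from $x_i$ to $x_f$ under the *affine geometric heat flow* (AGHF), the gradient flow of an action in which inadmissible velocities have a large weight $\lambda$. Their main theorem concerns feasible problems with Lipschitz fields. It gives an endpoint error $O(\lambda^{-1/2})$ for initial curves whose action eventually falls below a level fixed by a feasible trajectory. They also report that arbitrary initial curves often work in practice.

The method has since been extended to free boundary conditions [2] and accelerated by pseudospectral discretization [3]. An augmented Lagrangian variant appears in [4], where convergence is left open. Convergence of the driftless flow to geodesics is studied in [5]. Gradient flows on the space of controls, which are different dynamics, are analyzed in [6, 7]. We know of no guarantee for the AGHF from generic initial curves.

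Three difficulties remain after [1]. First, existence of the flow is not proved there. Second, a fixed inadmissible curve has action of order $\lambda$, so nothing places it in the set covered by the theorem. Third, the rate comes from the size of the action alone.

We address all three, for $C^2$ fields of linear growth. The flow always exists. For analytic fields, or for almost every target, it converges from generic curves to steady states with nonnegative second variation. The central step is an estimate, uniform in $\lambda$, for the multipliers of such steady states. It gives the rate $O(1/\lambda)$ at bounded action in the absence of Goh trajectories (Theorem 1). For uniformly two-step systems it also keeps the action bounded while $\lambda$ is doubled, which removes the restriction on the initial curve except for a negligible set (Theorem 2). Theorem 3 and Section 5 show that these results are sharp.

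Several ingredients are classical. Testing a second variation with fast oscillations is due to Goh and to Agrachev and Sarychev [8]. Its use to bound the covectors of minimizers goes back to Agrachev and Lee [9]; see also [10]. Bounded multipliers are the usual source of the rate $1/\lambda$ in penalty methods. Our treatment of saddles adapts the stable manifold argument [11, 12], and convergence follows Simon [13].

## 2 Preliminaries

**Notation.** A dot denotes $\partial_t$, and $\|\cdot\|_p$ is the norm of $L^p(0,T)$. We put $V=H^1_0([0,T],\mathbb R^n)$. The Jacobian of a field $X$ is $\partial X$, and $[X,Y]=(\partial Y)X-(\partial X)Y$.

**The planning problem.** Fix $x_i,x_f,T$ and let
$$\mathcal X=\{x\in H^1([0,T],\mathbb R^n):x(0)=x_i,\ x(T)=x_f\}.$$
We use the $H^1$ topology unless we say otherwise. The norm used in [1] is the weaker $\|x\|_{AC}=\|x\|_1+\|\dot x\|_1$. The problem is *feasible* if some $x\in\mathcal X$ solves (1) with $u\in L^2$. The *cost* of this trajectory is $\frac12\|u\|_2^2$.

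A subset of $\mathcal X$ is *negligible* if it is meagre and is null for every Gaussian measure with full support in $\mathcal X$. Countable unions of negligible sets are negligible.

As in [1], complete $F$ to a square matrix $\bar F=(F_c\,|\,F)$. The following is assumed throughout.

**Assumption A.** $F_d$, $F$ and $F_c$ are $C^2$ and grow at most linearly, and $\bar F(x)$ is invertible for every $x$.

The growth condition is weaker than that of [1], but we ask for two derivatives of $F_c$ instead of one.

Let $g_0=F_d$, and let $g_1,\dots,g_n$ be the columns of $\bar F$. The control fields are the $g_j$ with $j\in I=\{n-m+1,\dots,n\}$. Put $c_{ab}=\bar F^{-1}[g_a,g_b]$, and write $g_dc_{ab}$ for the derivative of $c_{ab}$ along $g_d$. The next assumption is used only where stated.

**Assumption B (uniformly two-step).** The functions $c_{ab}$ and $g_dc_{ab}$, $0\le a,b,d\le n$, are bounded. There is $\kappa$ such that, for all $x,h\in\mathbb R^n$,
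$$|h|\le\kappa\Big(\max_{j\in I}|h_j|+\max_{j,l\in I}|h\cdot c_{jl}(x)|\Big).$$

The inequality says that the control fields and their first brackets span $\mathbb R^n$ uniformly. For periodic or left-invariant fields, Assumption B reduces to pointwise spanning.

A trajectory of (1) is *singular* if the adjoint equation $\dot p=-(\partial g_0+\sum_{j\in I}u_j\partial g_j)^\top p$ has a nonzero solution with $p\cdot g_j\equiv0$ for $j\in I$. It is a *Goh trajectory* if such a $p$ also satisfies $p\cdot[g_j,g_l]\equiv0$ for $j,l\in I$.

## 3 The flow and its guarantees

For $x\in\mathcal X$ and $\lambda\ge1$ put
$$w=\begin{pmatrix}u_c\\u\end{pmatrix}=\bar F(x)^{-1}(\dot x-F_d(x)),\qquad D=\operatorname{diag}(\lambda I_{n-m},I_m),\qquad G=\bar F^{-\top}D\bar F^{-1}.$$
With $L=\frac12w^\top Dw$, the action is
$$\mathcal A_\lambda(x)=\int_0^TL\,dt=\tfrac12\|u\|_2^2+\tfrac\lambda2\|u_c\|_2^2.$$
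We take the AGHF in the form given in Lemma 1 of [1]:
$$x_s=G^{-1}\Big(\frac d{dt}\frac{\partial L}{\partial\dot x}-\frac{\partial L}{\partial x}\Big)=\ddot x+N(x,\dot x),\qquad x(\cdot,s)\in\mathcal X. \tag{2}$$
Here $N$ is a quadratic polynomial in $\dot x$ whose coefficients are $C^1$ in $x$. The steady states are the critical points of $\mathcal A_\lambda$, and they are $C^2$ curves. A steady state is *stable* if the Hessian of $\mathcal A_\lambda$ there is nonnegative. Otherwise it is a *saddle*.

**The method.**

- **Step 1:** Choose $\lambda$ and an initial curve $v\in\mathcal X$.
- **Step 2:** Solve (2) from $v$. Denote the solution by $\Phi_s^\lambda v$, or $\Phi_sv$.
- **Step 3:** Extract $u$ from $x=\Phi_sv$ for a large $s$. Integrate (1) from $x_i$ with this control to obtain $\tilde x$.

We write
$$\operatorname{err}(x)=|\tilde x(T)-x_f|,\qquad \varepsilon_\lambda(v)=\limsup_{s\to\infty}\operatorname{err}(\Phi_sv),\qquad \mathcal A^\infty_\lambda(v)=\lim_{s\to\infty}\mathcal A_\lambda(\Phi_sv),$$
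and $\Omega_\lambda(E)=\{v:\mathcal A^\infty_\lambda(v)<E\}$. The open set of [1] consists of the $C^1$ curves in $\Omega_\lambda(E)$, where $E$ exceeds the cost of a feasible trajectory.

The first lemma is the Grönwall argument of [1].

**Lemma 1.** *The function $\operatorname{err}$ is continuous. For every $E$ there is $C$, independent of $\lambda$, such that $\mathcal A_\lambda(x)\le E$ implies $\|x\|_{H^1}\le C$ and $\operatorname{err}(x)\le C\|u_c\|_2$.*

*Proof.* We have $\|w\|_2^2\le2E$ and $|\dot x|\le C(1+|w|)(1+|x|)$, and likewise for $\tilde x$. By Grönwall's inequality both curves stay in a fixed ball, which gives the $H^1$ bound. In that ball,
$$\tfrac d{dt}|x-\tilde x|\le C(1+|u|)|x-\tilde x|+C|u_c|,$$
which gives the error bound. The same comparison shows that $\tilde x(T)$ is continuous in $u\in L^2$. ∎

### 3.1 On the long-time behavior of the flow

In this subsection constants may depend on $\lambda$, and we often omit $\lambda$ from the notation.

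**Lemma 2.**

*(a) For every $v\in\mathcal X$, equation (2) has a unique solution in $C([0,\infty),\mathcal X)$. The flow is jointly continuous, each $\Phi_s$ is $C^1$, and*
$$\frac d{ds}\mathcal A(x)=-\int_0^Tx_s^\top Gx_s\,dt\quad\text{for a.e. }s. \tag{3}$$
*The set $\{\Phi_sv:s\ge1,\ \mathcal A(v)\le E\}$ is bounded in $H^{5/4}$. Each solution approaches a nonempty compact set $\omega(v)$ of steady states of action $\mathcal A^\infty(v)$.*

*(b) $\mathcal A^\infty$ is upper semicontinuous for both the $H^1$ and the $AC$ norm.*

*(c) The derivative $d\Phi_S(v)$ extends to a bounded operator on $L^2$ with dense range.*

*Proof.* (a) Subtract the affine curve joining $x_i$ to $x_f$, so that the boundary values are zero. The map $x\mapsto N(x,\dot x)$ is $C^1$ from $\mathcal X$ to $L^1$ and Lipschitz on bounded sets. Expansion in sine series shows that the Dirichlet heat semigroup satisfies, for $0<s\le1$,
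$$\|e^{s\Delta}f\|_\infty\le Cs^{-1/2}\|f\|_1,\quad \|e^{s\Delta}f\|_V\le Cs^{-3/4}\|f\|_1,\quad \|e^{s\Delta}f\|_{H^{5/4}}\le Cs^{-7/8}\|f\|_1. \tag{4}$$
The contraction principle, applied to Duhamel's formula, gives a unique local solution with $C^1$ dependence on $v$. The existence time depends only on $\|v\|_{H^1}$.

While $x$ is bounded in $H^1$, the last bound in (4) gives $\|x(s)\|_{H^{5/4}}\le C(1+s^{-1/8})$. Since $H^{5/4}\subset W^{1,4}$, we get $N\in L^2(0,S;L^2)$. The linear theory of the heat equation then puts the solution in
$$W_S=L^2(0,S;H^2\cap V)\cap H^1(0,S;L^2).$$
The chain rule for $\mathcal A$ extends to $W_S$ by density, which proves (3). By (3) and Lemma 1 the solution is bounded in $H^1$, so it is global. Its orbit is precompact by the $H^{5/4}$ bound, and LaSalle's principle describes $\omega(v)$.

(b) Fix $v$. Let $\delta(s)=\Phi_sv'-\Phi_sv$ and
$$\mu(S)=\sup_{s\le S}\big(\|\delta(s)\|_\infty+s^{1/4}\|\dot\delta(s)\|_2\big).$$
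While $S\le1$ and $\mu(S)\le1$, the two nonlinear terms differ in $L^1$ by at most $C(\mu s^{-1/4}+\mu^2s^{-1/2})$, where $C$ is independent of $v'$. Also $\|e^{s\Delta}\delta(0)\|_V\le Cs^{-1/4}\|\dot\delta(0)\|_1$. Hence (4) gives
$$\mu(S)\le C\big(\|v'-v\|_{AC}+S^{1/4}\mu(S)+\mu(S)^2\big).$$
The function $\mu$ is continuous. So for small $S$, and $v'$ close to $v$ in the $AC$ norm, $\mu(S)\le2C\|v'-v\|_{AC}$. It follows that every $\Phi_s$ with $s>0$ is continuous from the $AC$ norm to the $H^1$ norm. Now use $\mathcal A^\infty=\inf_{s>0}\mathcal A\circ\Phi_s$.

(c) The linearized equation is $\xi_s=\ddot\xi+B\xi$, where $B\xi=N_{\dot x}\dot\xi+N_x\xi$. Its adjoint is $-\eta_s=\ddot\eta+B^*\eta$. Since $x$ is bounded in $H^1$,
$$\|N_{\dot x}\|_{H^1}+\|N_x\|_2\le C(1+\|x\|_{H^2}).$$
So $B$ and $B^*$ map $V$ to $L^2$ with norms at most $\beta(s)$, for some $\beta\in L^2(0,S)$. The usual energy estimates solve both equations in $C([0,S];L^2)\cap L^2(0,S;V)$ for data in $L^2$, and in $W_S$ for data in $V$. The pairing $\int\eta\cdot\xi\,dt$ is constant in $s$.

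We use backward uniqueness [14, Ch. III, §6]: if $z\in W_S$, $\|z_s-\ddot z\|_2\le\beta\|z\|_V$ with $\beta\in L^2$, and $z(S)=0$, then $z\equiv0$. Suppose $\eta(S)$ is orthogonal to the range of $d\Phi_S(v)$. Then $\eta(0)=0$. For almost every $S'<S$ we have $\eta(S')\in V$, and backward uniqueness applied to $\eta(S'-\cdot)$ gives $\eta(S')=0$. Hence $\eta(S)=0$. ∎

Call $\lambda$ *tame* if each steady state $y$ has a neighborhood on which
$$|\mathcal A(x)-\mathcal A(y)|^\vartheta\le C\|d\mathcal A(x)\|_{V^*}\quad\text{for some }\vartheta\in[\tfrac12,1). \tag{5}$$

**Lemma 3.** *If $F_d$ and $\bar F$ are real analytic, every $\lambda$ is tame. In general, a given $\lambda$ is tame for almost every $x_f$.*

*Proof.* The Hessian $V\to V^*$ is a coercive form plus a compact one, so it is Fredholm of index zero. An analytic function on a Hilbert space satisfies (5) near any critical point with such a Hessian. This is the Łojasiewicz–Simon inequality [13, 15], and it proves the first claim.

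Steady states are projections of solutions of the Hamiltonian system of $p\cdot F_d+\frac12p^\top G^{-1}p$. The map $p(0)\mapsto x(T)$ is $C^1$ on an open subset of $\mathbb R^n$. By Sard's theorem, almost every $x_f$ is a regular value. For such $x_f$, no nonzero Jacobi field along a steady state vanishes at both ends. The Hessian is then invertible, and Taylor's formula gives (5) with $\vartheta=\frac12$. ∎

**Lemma 4.** *Let $\Psi$ be a finite composition of maps $\Phi^{\lambda'}_{s'}$, with any weights and times. Each saddle $y$ of $\mathcal A_\lambda$ is the center of a closed ball $\mathcal B$, independent of $\Psi$, for which*
$$Z=\{v:\Phi_s^\lambda\Psi(v)\in\mathcal B\text{ for all }s\ge0\}$$
*is negligible. The set of $v$ for which $\Phi_s^\lambda\Psi(v)$ converges to a saddle is also negligible.*

*Proof.* Give $L^2$ the inner product $\langle\xi,\zeta\rangle=\int\xi^\top G(y)\zeta\,dt$, with norm $|\cdot|_y$. Since $y$ is critical, the operator $\mathcal H\xi=-\ddot\xi-dN(y)\xi$ represents the Hessian $Q$ in this product. We have $\|\xi\|_V^2\le C(Q(\xi)+C|\xi|_y^2)$, so $\mathcal H$ has discrete spectrum. Write $\xi=\xi_-+\xi_+$, where $\xi_-$ is the projection onto the negative eigenspaces. Then $Q(\xi_+)\ge0$ and $Q(\xi_-)\le-\nu|\xi_-|_y^2$ for some $\nu>0$. The symmetric cone $\mathcal C=\{|\xi_-|_y>|\xi_+|_y\}$ is nonempty and open in $L^2$.

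Let $\delta$ be the difference of two solutions that stay in $\mathcal B$. Then $\delta_s=-\mathcal H\delta+R$ with $\|R\|_1\le\epsilon\|\delta\|_V$, where $\epsilon$ tends to zero with the radius of $\mathcal B$. Therefore
$$\tfrac12\tfrac d{ds}\big(|\delta_-|_y^2-|\delta_+|_y^2\big)\ge\nu|\delta_-|_y^2+Q(\delta_+)-C\epsilon\big(|\delta_-|_y^2+|\delta_+|_y^2+Q(\delta_+)\big).$$
For small $\mathcal B$, the right side is at least $\frac\nu2|\delta_-|_y^2$ whenever $\delta\in\mathcal C$. If $\delta(0)\in\mathcal C$, then $\delta$ stays in $\mathcal C$ and grows exponentially, which is impossible. So no two points of $\Psi(Z)$ differ by an element of $\mathcal C$.

Fix a Gaussian measure with full support. Its Cameron–Martin space is dense in $V$. Let $v\in Z$. By Lemma 2(c), that space contains a vector $\zeta$ with $d\Psi(v)\zeta\in\mathcal C$. For $v'$ in a small closed ball $O$ around $v$, the vectors $d\Psi(v')\zeta$ lie in one closed $L^2$ ball inside $\mathcal C$. Integrating, we get $\Psi(v'+r\zeta)-\Psi(v')\in\mathcal C$ whenever $r\ne0$ and both points lie in $O$.

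Thus the closed set $Z\cap O$ meets each line parallel to $\zeta$ at most once. It has empty interior. Its translates by $r\zeta$ are pairwise disjoint, and by the Cameron–Martin theorem either all or none of them are null. So it is null. The interiors of countably many balls $O$ cover $Z$, which proves the first claim.

For the second claim, cover the saddles by the interiors of countably many balls $\mathcal B$. Then apply the first claim to $\Phi_k^\lambda\circ\Psi$ for each $k\in\mathbb N$. ∎

Let $\mathcal S_\lambda$ be the set of $v$ for which $\Phi_s^\lambda v$ converges to a stable steady state.

**Lemma 5.** *If $\lambda$ is tame, every solution converges and $\mathcal X\setminus\mathcal S_\lambda$ is negligible. For each of the two norms, $\mathcal S_\lambda$ then contains an open dense set. For any $\lambda$, a steady state with positive definite Hessian is asymptotically stable.*

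*Proof.* We first prove a trapping property. Suppose (5) holds at $y$, and fix a small ball around $y$. *If $v$ is close enough to $y$, and $\gamma(s)=\mathcal A(\Phi_sv)-\mathcal A(y)$ is nonnegative while the solution is in the ball, then the solution never leaves the ball.*

Up to $s=1$ this follows from continuity. After that, (3) and (5) give $-\frac d{ds}\gamma^{1-\vartheta}\ge c\|x_s\|_2$ while $\gamma>0$. If $\gamma$ reaches zero, the solution stops. Hence $\|x(s)-x(1)\|_2\le C\gamma(0)^{1-\vartheta}$ up to the exit time. Interpolation with the $H^{5/4}$ bound gives
$$\|x(s)-x(1)\|_V\le C\gamma(0)^{(1-\vartheta)/5}.$$
So there is no exit when $v$ is close to $y$.

A steady state with positive definite Hessian is an isolated critical point and a local minimum, and it satisfies (5). Trapping therefore proves the last claim. If $\lambda$ is tame, trapping at a point of $\omega(v)$ proves convergence. Lemma 4 then shows that $\mathcal X\setminus\mathcal S_\lambda$ is negligible.

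The steady states of action at most $E$ form a compact set, on which $\mathcal A$ is locally constant by (5). So $\mathcal A^\infty$ takes finitely many values below any level. Fix either norm. On any nonempty open set, $\mathcal A^\infty$ attains its minimum, and by Lemma 2(b) it does so on an open subset. Hence the set $U$ where $\mathcal A^\infty$ is locally constant is open and dense.

Let $v\in U$, and suppose its limit $y$ is a saddle. For a large $k$, trapping shows that all solutions starting near $v$ stay in $\mathcal B$ after time $k$. This contradicts Lemma 4. So $U\subset\mathcal S_\lambda$. ∎

### 3.2 On the multipliers of steady states

From now on constants do not depend on $\lambda$. For a steady state $y$ put
$$h=Dw=(\lambda u_c,u),\qquad P=\max_t|h|,\qquad \sigma=1+\max_t(w^\top Dw)^{1/2}.$$
Since $|u_c|\le P/\lambda$, our aim is to bound $P$.

**Lemma 6.** *Let $y$ be a steady state of action $A$, along which all $c_{ab}$ and $g_dc_{ab}$ are bounded by $\Gamma$. There is $C=C(n,T,\Gamma)$ such that*
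$$\sigma^2\le C\big(1+A+P\sqrt A\big). \tag{6}$$
*If $y$ is stable, then*
$$|h(t)\cdot c_{jl}(y(t))|\le C\big(\sigma+\sqrt{\sigma P}\big)\qquad\text{for all }t\text{ and all }j,l\in I. \tag{7}$$
*Under Assumption B there is $K_0=K_0(n,T,\Gamma,\kappa)$ such that every stable steady state satisfies*
$$P\le K_0\sqrt{1+A}. \tag{8}$$

*Proof.* Set $w_0=1$, so that $\dot x=\sum_{a\ge0}w_ag_a(x)$. For $\xi\in V$, vary $y$ by the equation $\partial_\epsilon x=\bar F(x)\xi$. Equating mixed derivatives gives
$$\partial_\epsilon w=\eta:=\dot\xi+M\xi,\qquad M\xi=\sum_{a\ge0,\,b\ge1}w_a\xi_b\,c_{ab}.$$
The first variation $\int h\cdot\eta\,dt$ vanishes for all $\xi$, so
$$\dot h=M^\top h. \tag{9}$$
Differentiating again in $\epsilon$ gives the second variation
$$Q=\int_0^T\Big(\eta^\top D\eta+\sum_{a,b\ge1}\eta_a\xi_b\,h\cdot c_{ab}+\sum_{a\ge0,\ b,d\ge1}w_a\xi_b\xi_d\,h\cdot g_dc_{ab}\Big)dt. \tag{10}$$

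By (9) and the antisymmetry of $c_{ab}$,
$$\tfrac d{dt}\tfrac12w^\top Dw=h\cdot Mw=\sum_{b\ge1}w_b\,h\cdot c_{0b}.$$
So the maximum of $w^\top Dw$ exceeds its mean $2A/T$ by at most $CP\|w\|_1\le CP\sqrt A$. This proves (6).

For (7), fix $t_*$ and $j\ne l$ in $I$. Let $\beta(t)=h(t)\cdot c_{jl}(y(t))$. After exchanging $j$ and $l$ if needed, $\beta(t_*)\ge0$. Note that $|M|\le C\sigma$ and $|\dot\beta|\le C\sigma P$. Let $0<\tau\le\min(T,1/\sigma)$, and choose an interval $J=[t_0,t_0+\tau]\subset[0,T]$ containing $t_*$.

For $\alpha\in\mathbb R^{n+1}$ define $\eta$ on $J$ by
$$\eta_j+\mathrm i\eta_l=\sum_{k=1}^{n+1}\alpha_ke^{2\pi\mathrm ik(t-t_0)/\tau},$$
with all other components zero. Solve $\dot\xi+M\xi=\eta$ with $\xi(t_0)=0$. The map $\alpha\mapsto\xi(t_0+\tau)\in\mathbb R^n$ is linear, so it vanishes at some $\alpha$ with $|\alpha|=1$. For this $\alpha$, extension by zero gives $\xi\in V$.

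Put $\zeta(t)=\int_{t_0}^t\eta$. On $J$ we have $|\eta|\le C$, $|\xi|+|\zeta|\le C\tau$ and $|\xi-\zeta|\le C\sigma\tau^2$. Because $\eta$ has only admissible components, $\lambda$ drops out of the first term of (10). By orthogonality,
$$\int_J\eta^\top D\eta=\tau,\qquad \int_J(\eta_j\zeta_l-\eta_l\zeta_j)=-\tau^2\sum_k\frac{\alpha_k^2}{2\pi k}\le-\frac{\tau^2}{2\pi(n+1)}.$$
In the second term of (10), replace $\xi$ by $\zeta$ and then $\beta(t)$ by $\beta(t_*)$. Each replacement costs at most $C\sigma P\tau^3$, and the third term has the same bound. Stability now gives
$$0\le Q\le\tau-\frac{\beta(t_*)\tau^2}{2\pi(n+1)}+C\sigma P\tau^3.$$
Thus $\beta(t_*)\le C(1/\tau+\sigma P\tau)$. The choice $\tau=\min(T,1/\sigma,(\sigma P)^{-1/2})$ proves (7).

Finally, $|h_j|\le\sigma$ for $j\in I$. So Assumption B and (7) give $P\le C(\sigma+\sqrt{\sigma P})$, and hence $P\le C\sigma$. By (6), $P^2\le C(1+A+P\sqrt A)$, which implies (8). ∎

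### 3.3 On the endpoint error

**Theorem 1.** *Under Assumption A, the sets $\Omega_\lambda(E)$ are open for both norms, and the following hold.*

*(i) If the problem is feasible, there are levels $E_\lambda$, bounded in $\lambda$, such that $\Omega_\lambda(E_\lambda)$ is nonempty and*
$$\sup_{v\in\Omega_\lambda(E_\lambda)}\varepsilon_\lambda(v)=o(\lambda^{-1/2})\qquad(\lambda\to\infty).$$

*(ii) If no Goh trajectory of cost at most $E$ joins $x_i$ to $x_f$ in time $T$, there is $C$ such that*
$$\varepsilon_\lambda(v)\le C/\lambda\qquad\text{for all }\lambda\ge1\text{ and }v\in\Omega_\lambda(E)\cap\mathcal S_\lambda.$$
*For tame $\lambda$ this covers all of $\Omega_\lambda(E)$ except a nowhere dense negligible set.*

*(iii) If no singular trajectory of cost at most $E$ joins them in time $T$, the same bound holds for all $\lambda\ge1$ and all $v\in\Omega_\lambda(E)$.*

The hypothesis of (ii) holds for every $E$ under Assumption B. For driftless systems with $m\ge3$ and $x_i\ne x_f$, it also holds for a Whitney open and dense set of smooth $F$. Indeed, such systems have no nonconstant Goh trajectories [16], and a reparametrization reduces $L^2$ controls to bounded ones.

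*Proof.* Openness follows from Lemma 2(b).

(i) The number $m_\lambda=\inf\mathcal A_\lambda$ is nondecreasing in $\lambda$ and is bounded by the cost of a feasible trajectory. Take $E_\lambda=m_\lambda+1/\lambda$, so that $\Omega_\lambda(E_\lambda)$ is nonempty. If $\lambda\ge2$ and $\mathcal A_\lambda(x)<E_\lambda$, then
$$\tfrac\lambda4\|u_c\|_2^2=\mathcal A_\lambda(x)-\mathcal A_{\lambda/2}(x)\le m_\lambda-m_{\lambda/2}+1/\lambda.$$
The right side tends to zero. Apply Lemma 1.

(ii) By Lemmas 1 and 5, it suffices to bound $P$ over all $\lambda$ and all stable steady states of action at most $E$. These curves lie in a fixed ball, so Lemma 6 applies with a fixed $\Gamma$.

Suppose $P_k\to\infty$ along steady states $y_k$ with weights $\lambda_k$. By (6), $\sigma_k/P_k\to0$. Since $P_k\le\sqrt{\lambda_k}\,\sigma_k$, we get $\lambda_k\to\infty$, so $u_{c,k}\to0$ in $L^2$. Along a subsequence, $y_k\to x$ uniformly and $u_k\rightharpoonup u$ in $L^2$. The limit is a trajectory of (1) from $x_i$ to $x_f$ of cost at most $E$.

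By (9), the functions $q_k=h_k/P_k$ are bounded in $H^1$. A subsequence converges uniformly to some $q$ with $\max|q|=1$. Since $M_k\rightharpoonup M$ in $L^2$, we have $\dot q=M^\top q$. For $j,l\in I$, the bound $|h_j|\le\sigma$ gives $q_j\equiv0$, and (7) gives $q\cdot c_{jl}(x)\equiv0$.

Let $p$ solve the adjoint equation along $x$ with $\bar F(x_i)^\top p(0)=q(0)$. Then
$$\tfrac d{dt}(p\cdot g_b)=\sum_{a\ge0}w_a\,p\cdot[g_a,g_b].$$
So $\bar F^\top p$ solves the same linear equation as $q$, and $\bar F^\top p=q$. Thus $x$ is a Goh trajectory, a contradiction.

(iii) Without (7), the same argument produces a singular trajectory. So $P$ is bounded over all steady states of action at most $E$. Apply Lemma 1 on $\omega(v)$. ∎

For two-step systems, (8) lets us remove the restriction to $\Omega_\lambda(E)$. Fix $K>TK_0^2$ and run the flow in stages.

**The doubling schedule.** Start from $v$. At stage $k=0,1,2,\dots$, set $\lambda=2^k$ and run (2) from the current curve. Stop at the first positive integer time at which
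$$\lambda^2\|u_c\|_2^2\le K(1+\mathcal A_\lambda). \tag{11}$$
Call the resulting curve $x^k$.

**Theorem 2.** *Let Assumptions A and B hold. Suppose that the fields are analytic, or that $x_f$ lies outside a certain Lebesgue null set. Then, for every $v\in\mathcal X$ outside a negligible set, every stage terminates and*
$$\operatorname{err}(x^k)\le C\,2^{-k}\qquad\text{for all }k\ge0.$$
*The constant depends on $v$ only through an upper bound for $\mathcal A_1(v)$. The extracted controls are bounded in $L^2$, and each of their weak limit points steers (1) exactly from $x_i$ to $x_f$.*

In particular, adding an arbitrarily small Gaussian perturbation with full support to any initial curve makes the method succeed with probability one. No feasible trajectory needs to be known.

*Proof.* By Lemma 3, all the weights $2^k$ are tame. There are countably many maps
$$\Psi=\Phi^{2^{k-1}}_{s_{k-1}}\circ\dots\circ\Phi^1_{s_0},\qquad k\ge0,\quad s_0,\dots,s_{k-1}\in\mathbb N.$$
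For each of them, discard the negligible set given by Lemma 4 with $\lambda=2^k$. For every remaining $v$, the solution at each stage converges to a stable steady state. By (8), this limit satisfies (11) strictly. So the stage terminates.

Put $A_k=\mathcal A_{2^k}(x^k)$. By (3) and (11),
$$1+A_{k+1}\le1+\mathcal A_{2^{k+1}}(x^k)=1+A_k+2^{k-1}\|u_c\|_2^2\le(1+A_k)(1+K2^{-k-1}).$$
Hence $1+A_k\le e^K(1+\mathcal A_1(v))$ for all $k$. Now (11) gives $\|u_c\|_2\le C2^{-k}$, and Lemma 1 gives the error bound. The last assertion follows by passing to the limit as in the proof of Theorem 1(ii). ∎

## 4 Beyond two-step systems

We now show that the spanning condition is necessary in Theorem 2 if all drifts are allowed. We also show that the exponent in Theorem 1(i) is optimal.

**Theorem 3.**

*(a) Let $\bar F$ satisfy Assumption A. Suppose that the fields $g_j$ and $[g_j,g_l]$, $j,l\in I$, fail to span $\mathbb R^n$ at some point $x_0$. Then there are a compactly supported $C^2$ drift, a time $T$ and $c>0$ with the following property for $x_i=x_f=x_0$. For every $\lambda\ge1$, we have $\varepsilon_\lambda=c$ on a nonempty open set. For every $K$, the doubling schedule stalls on a nonempty open set.*

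*(b) For every integer $k\ge1$ there is a feasible problem with analytic Lipschitz fields and a constant $c>0$ such that $\varepsilon_\lambda(v)\ge c\lambda^{-2k/(4k-1)}$ for all $v$ and all $\lambda\ge1$.*

The problem in (a) is feasible when the fields are smooth and the control fields are bracket generating. Such systems are controllable in any time, whatever the drift [17, Ch. 3–4].

*Proof.* (a) Choose a unit vector $q$ with $q_j=0$ and $q\cdot c_{jl}(x_0)=0$ for all $j,l\in I$. Use affine coordinates in which $x_0=0$ and $\bar F(0)$ is the identity. Let $\varphi$ be smooth and compactly supported, with $\varphi=1+\beta|x|^2$ near $0$. Put $F_d=-\varphi\bar Fq$. With the one-form $\varpi=q^\top\bar F^{-1}$,
$$L=\tfrac12\dot x^\top G\dot x+\lambda\varphi\,\varpi(\dot x)+\tfrac\lambda2\varphi^2.$$
The constant curve $y\equiv0$ is a steady state, with Hessian
$$Q(\xi)=\int_0^T\big(\dot\xi^\top D\dot\xi+\lambda\,d\varpi_0(\xi,\dot\xi)+2\lambda\beta|\xi|^2\big)dt.$$
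Here $d\varpi(g_a,g_b)=-q\cdot c_{ab}$, which vanishes at $0$ when $a,b\in I$. After integration by parts, the derivative in each term of $\int d\varpi_0(\xi,\dot\xi)$ therefore falls on the inadmissible part $\xi_c$ of $\xi$. So
$$\Big|\int_0^Td\varpi_0(\xi,\dot\xi)\,dt\Big|\le\tfrac12\|\dot\xi_c\|_2^2+C\|\xi\|_2^2,$$
with $C$ independent of $\beta$. For $2\beta\ge C$, the form $Q$ is positive definite for every $\lambda$. By Lemma 5, $y$ is asymptotically stable.

The control extracted from $y$ is zero, and $F_d(0)\ne0$. For small $T$, the number $c=\operatorname{err}(y)$ is thus positive and independent of $\lambda$.

At $y$, condition (11) reads $\lambda^2T\le K(1+\lambda T/2)$. It fails for some $\lambda=2^k$, and it then fails near $y$ as well. Curves that start close enough to $y$ remain near $y$ through stages $0,\dots,k$, so the schedule stalls.

(b) Let $T=1$, $x_i=x_f=0$, $F_c=\partial_{z_2}$, and
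$$\dot z_1=1-z_1+u,\qquad \dot z_2=\psi(z_1),\qquad \psi(z)=\Big(\frac{z^2}{1+z^2}\Big)^k.$$
The control $u=-1$ shows feasibility. At a steady state, $u_c$ is the constant $-\delta$, where $\delta=\int_0^1\psi(z_1)\,dt$. The endpoint error equals $\delta$, and
$$\ddot z_1=z_1-1+\lambda\delta\,\psi'(z_1).$$
Since $\psi'(z)$ has the sign of $z$, the maximum principle gives $0\le z_1\le1$. On this range $\psi\ge2^{-k}z^{2k}$ and $\psi'\le2kz^{2k-1}$. Multiply the equation by $\sin\pi t$, integrate, and use Hölder's inequality:
$$\frac2\pi=\int_0^1\big((1+\pi^2)z_1+\lambda\delta\psi'(z_1)\big)\sin\pi t\,dt\le C\big(\delta^{1/(2k)}+\lambda\delta^{2-1/(2k)}\big).$$
Hence $\delta\ge c\lambda^{-2k/(4k-1)}$. Apply this to a point of $\omega(v)$. ∎

Failure can also occur without drift, through the familiar rigidity of Martinet curves [10]. Take the bracket generating fields $\partial_{z_1}$ and $\partial_{z_2}+(1-\cos z_1)\partial_{z_3}$, with $F_c=\partial_{z_3}$ and $T=1$. The line $(0,t,-t)$ is a steady state with error $1$. Its Hessian $\int(\dot\xi_1^2+\dot\xi_2^2+\lambda\dot\xi_3^2+\lambda\xi_1^2)\,dt$ is positive definite, so it attracts an open set for every $\lambda$.

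## 5 Applications and examples

For a general two-step system, we do not know whether $\mathcal A_\lambda^\infty(v)$ stays bounded in $\lambda$ for a fixed generic $v$. This is why Theorem 2 uses doubling. In the first two examples we bound the action of all stable steady states, so the method of [1] needs no modification.

### 5.1 Kinematic unicycle

The state is $(r,\theta)\in\mathbb R^2\times\mathbb R$. Put $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$. The system is $\dot r=u_1e$, $\dot\theta=u_2$, and $F_c=(e^\perp,0)$. The fields are analytic and satisfy Assumptions A and B.

**Corollary 1.** *For any $x_i,x_f,T$ there is $C$ such that $\varepsilon_\lambda\le C/\lambda$ on $\mathcal S_\lambda$ for all $\lambda\ge1$. The set $\mathcal S_\lambda$ contains an open dense set and has negligible complement. For parallel parking, from $(0,0,0)$ to $(0,1,0)$, there is also $c>0$ with $\varepsilon_\lambda\ge c/\lambda$ on $\mathcal S_\lambda$.*

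*Proof.* Consider a stable steady state of action $A$. The momentum $p=u_1e+\lambda u_ce^\perp$ is constant, and $|p|\le P$. Write $\Delta r$ and $\Delta\theta$ for the prescribed increments. Then
$$\int_0^T(u_1^2+\lambda u_c^2)\,dt=p\cdot\Delta r\le P|\Delta r|.$$
Write $u_1=|p|\sin\phi$, where $\phi-\theta$ is constant. The equation for $\theta$ is that of a pendulum:
$$\ddot\phi=-(1-1/\lambda)|p|^2\sin\phi\cos\phi.$$
If $\dot\theta$ does not change sign, then $\int\dot\theta^2\le P|\Delta\theta|$. Otherwise the pendulum oscillates, and after a shift by a multiple of $\pi$ we have $|\phi|<\pi/2$. On that range $\phi\sin\phi\cos\phi\le\sin^2\phi$, so integration by parts gives $\int\dot\theta^2\le\pi P+\int u_1^2$.

In both cases $A\le CP$. With (8), this bounds $A$ and $P$. Lemmas 1, 3 and 5 give the first two claims.

For the lower bound, the position error is $\int u_ce^\perp dt$. Its product with $p$ gives
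$$\lambda|p|\operatorname{err}\ge\int_0^T(p\cdot e^\perp)^2dt.$$
Suppose $\lambda\operatorname{err}\to0$ along a sequence of stable steady states. A subsequence of $(p,\theta)$ converges uniformly. The limit satisfies $p\cdot e^\perp\equiv0$ and $\int(p\cdot e)e\,dt=(0,1)$. Hence $p\ne0$, so $\theta$ is constant and equals $0$. This contradicts the last identity. ∎

So the rate $1/\lambda$ is optimal. Some initial curves must also be excluded: the straight line $(0,t/T,0)$ is a steady state for every $\lambda$, with error $1$.

### 5.2 Step-two Carnot groups

On $\mathbb R^m\times\mathbb R^{n-m}\ni(z,z')$, take the control fields
$$\partial_{z_j}+\sum_k(B_kz)_j\,\partial_{z'_k},$$
where the $B_k$ are linearly independent skew-symmetric matrices. Let $F_c$ consist of the $\partial_{z'_k}$, and let the drift be any constant combination of $g_1,\dots,g_n$. Assumptions A and B hold.

We use the dilation field $Z=(z,2z')$, as is done for normal curves in [18]. It satisfies $[g_a,Z]=d_ag_a$ with $d_a\in\{1,2\}$ for $a\ge1$. Along a steady state, $p=\bar F^{-\top}h$ satisfies
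$$\tfrac d{dt}(p\cdot Z)=\sum_{a\ge0}w_a\,p\cdot[g_a,Z]\ge w^\top Dw-CP.$$
Integration gives $A\le CP$. By (8), the first two claims of Corollary 1 hold here as well.

### 5.3 Constant-speed and dynamic unicycles

These two examples of [1] satisfy Assumption A but are not two-step. Let $p\in\mathbb R^2$ be the constant adjoint variable of the position.

For $\dot r=e$, $\dot\theta=u$, a singular trajectory has $p\ne0$ and $p\cdot e^\perp\equiv0$. It is therefore a straight line with constant heading.

For $\dot r=u_1e$, $\dot\theta=u_2$, $\dot u_1=v_1$, $\dot u_2=v_2$, a singular trajectory has $p\ne0$, $p\cdot e\equiv0$ and $u_1\,p\cdot e^\perp\equiv0$. Hence $u_1\equiv0$, and its position is constant.

Neither kind of trajectory solves the parking problems of [1]. By Theorem 1(iii), the error for those problems is $O(1/\lambda)$ on the whole set $\Omega_\lambda(E)$, for every $E$.
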